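# Fisher geometry of Compound Gaussian distributions: a short proof from two scalar facts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouchard *et al.* obtained the Fisher information metric, the geodesics and the Riemannian distance of the Compound Gaussian model. A short, self-contained proof of their result is given. After diagonalization, it rests on two scalar facts: a standard exponential variable has variance one, and $|s|\le|2\sinh(s/2)|$. It needs no Hessian, connection, curvature argument or formula for the differential of the matrix exponential. The gradient and the intrinsic Cramér–Rao bound used in recursive change detection follow from the same computations.

## 1. Introduction

Compound Gaussian (CG) distributions describe heavy-tailed data, such as radar returns, by giving each Gaussian sample its own power, called texture. In order to update a change detector recursively, Bouchard *et al.* [1] determined the Fisher geometry of this model. Their main result [1, Propositions 3.1 and 3.2] gives the metric, the geodesics and the distance in closed form.

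The proof in [1], like its extension to Kronecker structures in [2], is a reduction to two earlier theorems: the formula for the Gaussian Fisher metric [3], and the geometry of positive definite matrices. A complete proof has to include both. The first is usually obtained from the expected Hessian of the log-likelihood [4, 5]. For the second, several routes are known.

- One can find the Levi-Civita connection and solve the geodesic equation [4, 5]. A global argument, such as nonpositive curvature in [4], then shows that the solutions minimize length.
- One can compute the length element in Iwasawa coordinates [6].
- One can show that the matrix logarithm does not increase lengths. Bhatia's short proof [7], [8, Section 6.1] does so by computing the differential of the matrix exponential and bounding it with the logarithmic–geometric mean inequality.

The last route is the closest to ours, and we keep its comparison with straight lines. However, the differential does not have to be computed. We compare the logarithms of two matrices directly, using the eigenvectors of one on the left and those of the other on the right. The resulting inequality is a special case of one due to Kosaki [9], and this case has a two-line proof. The Gaussian Fisher metric is not needed either. Along the candidate geodesics, the CG score is a weighted sum of independent exponential variables, by the classical diagonalization of Gaussian quadratic forms, and its variance can be read off.

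A single family of curves thus yields the metric, the geodesics and the distance. The argument takes place directly on the CG parameter space, so no result on submanifolds or Riemannian products is required. The formulas are those of [1], and the contribution of this paper is the shorter derivation.

## 2. Data model

Consider $n$ independent samples $\mathbf x_i\sim\mathcal{CN}(\mathbf 0,\tau_i\boldsymbol\Sigma)$ in $\mathbb C^p$, with deterministic textures $\tau_i>0$. The parameter $\theta=(\boldsymbol\Sigma,\boldsymbol\tau)$ ranges over
$$
\mathcal M=\mathcal{SH}_p^{++}\times\mathbb R_{++}^n,
$$
where $\mathcal{SH}_p^{++}$ is the set of Hermitian positive definite matrices of determinant one. Up to an additive constant, the log-likelihood is
$$
L(\theta)=-\sum_{i=1}^n\Big(p\log\tau_i+\frac{\mathbf x_i^H\boldsymbol\Sigma^{-1}\mathbf x_i}{\tau_i}\Big).\tag{1}
$$
The tangent space $T_\theta\mathcal M$ consists of the pairs $\xi=(\xi_\Sigma,\xi_\tau)$ with $\xi_\Sigma$ Hermitian, $\operatorname{tr}(\boldsymbol\Sigma^{-1}\xi_\Sigma)=0$ and $\xi_\tau\in\mathbb R^n$. The Fisher metric is the bilinear form $\mathbb E_\theta\big[\mathrm DL(\theta)[\xi]\,\mathrm DL(\theta)[\eta]\big]$.

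The Riemannian distance between two points is the infimum of the lengths of piecewise $C^1$ paths joining them. A geodesic is a constant-speed curve that locally minimizes length. On any Riemannian manifold, this is equivalent to the definition by zero acceleration [10, Chapter 6].

Below, $\|\cdot\|_2$ is the Frobenius or Euclidean norm and $\odot$ is the elementwise product. Powers, exponentials and logarithms of vectors are taken elementwise.

## 3. Riemannian geometry of the model

For $\xi,\eta\in T_\theta\mathcal M$, set
$$
\langle\xi,\eta\rangle_\theta=\frac1p\operatorname{tr}(\boldsymbol\Sigma^{-1}\xi_\Sigma\boldsymbol\Sigma^{-1}\eta_\Sigma)+\frac1n\sum_{i=1}^n\frac{\xi_{\tau,i}\,\eta_{\tau,i}}{\tau_i^2},\tag{2}
$$
with associated norm $\|\cdot\|_\theta$, and define the curve
$$
\gamma_{\theta,\xi}(t)=\big(\boldsymbol\Sigma\exp(t\boldsymbol\Sigma^{-1}\xi_\Sigma),\ \boldsymbol\tau\odot\exp(t\,\boldsymbol\tau^{-1}\odot\xi_\tau)\big),\qquad t\in\mathbb R.\tag{3}
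$$

Write $\boldsymbol\Sigma^{-1/2}\xi_\Sigma\boldsymbol\Sigma^{-1/2}=\mathbf U\operatorname{diag}(\mathbf a)\mathbf U^H$ with $\mathbf U$ unitary, and put $\mathbf A=\boldsymbol\Sigma^{1/2}\mathbf U$ and $b_i=\xi_{\tau,i}/\tau_i$. Then $\boldsymbol\Sigma=\mathbf A\mathbf A^H$ and $\xi_\Sigma=\mathbf A\operatorname{diag}(\mathbf a)\mathbf A^H$. These two identities give
$$
\sum_j a_j=0,\qquad \|\xi\|_\theta^2=\frac{\|\mathbf a\|_2^2}{p}+\frac{\|\mathbf b\|_2^2}{n},\qquad
\gamma_{\theta,\xi}(t)=\big(\mathbf A\operatorname{diag}(e^{t\mathbf a})\mathbf A^H,\ \boldsymbol\tau\odot e^{t\mathbf b}\big).\tag{4}
$$
Hence the curve stays in $\mathcal M$ and leaves $\theta$ with velocity $\xi$. Shifting time by $s$ replaces $\mathbf A$ by $\mathbf A\operatorname{diag}(e^{s\mathbf a/2})$ and $\boldsymbol\tau$ by $\boldsymbol\tau\odot e^{s\mathbf b}$, and leaves $\mathbf a,\mathbf b$ unchanged. So the family (3) is stable under affine changes of time, and $\gamma_{\theta,\xi}$ has constant speed $\|\xi\|_\theta$.

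**Proposition 3.1 (Fisher information metric).** *The Fisher metric of the CG model is $np\,\langle\cdot,\cdot\rangle_\theta$.*

*Proof.* The vectors $\tau_i^{-1/2}\mathbf A^{-1}\mathbf x_i$ are independent with law $\mathcal{CN}(\mathbf 0,\mathbf I)$. The squared moduli $y_{ij}$ of their entries are therefore $np$ independent exponential variables with mean and variance one. Let $c_{ij}=a_j+b_i$. By (1) and (4),
$$
L(\gamma_{\theta,\xi}(t))=\text{const}-\sum_{i,j}\big(tc_{ij}+e^{-tc_{ij}}y_{ij}\big),
\qquad\text{so}\qquad
\mathrm DL(\theta)[\xi]=\sum_{i,j}c_{ij}(y_{ij}-1).\tag{5}
$$
Since $\sum_ja_j=0$,
$$
\mathbb E_\theta\big[(\mathrm DL(\theta)[\xi])^2\big]=\sum_{i,j}c_{ij}^2=n\|\mathbf a\|_2^2+p\|\mathbf b\|_2^2=np\,\|\xi\|_\theta^2 .
$$
Polarization gives the result. ∎

As in [1], the factor $np$ is dropped from now on, and $\mathcal M$ carries the metric (2). The next lemma replaces the differential of the matrix exponential.

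**Lemma 3.2 (Difference of two logarithms).** *For Hermitian positive definite $\mathbf P$ and $\mathbf Q$,*
$$
\|\log\mathbf P-\log\mathbf Q\|_2\le\|\mathbf P^{-1/2}(\mathbf P-\mathbf Q)\mathbf Q^{-1/2}\|_2 .
$$

*Proof.* Take orthonormal eigenbases $\mathbf P\mathbf u_j=e^{\lambda_j}\mathbf u_j$ and $\mathbf Q\mathbf v_k=e^{\mu_k}\mathbf v_k$. Then
$$
\begin{aligned}
\mathbf u_j^H(\log\mathbf P-\log\mathbf Q)\mathbf v_k&=(\lambda_j-\mu_k)\,\mathbf u_j^H\mathbf v_k,\\
\mathbf u_j^H\mathbf P^{-1/2}(\mathbf P-\mathbf Q)\mathbf Q^{-1/2}\mathbf v_k&=2\sinh\!\Big(\frac{\lambda_j-\mu_k}{2}\Big)\,\mathbf u_j^H\mathbf v_k .
\end{aligned}
$$
Use $|s|\le|2\sinh(s/2)|$ and sum the squared moduli over $j,k$. ∎

**Proposition 3.3 (Geodesics and Riemannian distance).** *The geodesic with initial point $\theta$ and initial velocity $\xi$ is the curve (3). Any two points $\theta_0,\theta_1$ are joined by a unique geodesic on $[0,1]$, namely*
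$$
\gamma(t)=\Big(\boldsymbol\Sigma_0^{1/2}\big(\boldsymbol\Sigma_0^{-1/2}\boldsymbol\Sigma_1\boldsymbol\Sigma_0^{-1/2}\big)^t\boldsymbol\Sigma_0^{1/2},\ \boldsymbol\tau_0^{1-t}\odot\boldsymbol\tau_1^{t}\Big),\tag{6}
$$
*and their distance is given by*
$$
\delta^2(\theta_0,\theta_1)=\frac1p\big\|\log(\boldsymbol\Sigma_0^{-1/2}\boldsymbol\Sigma_1\boldsymbol\Sigma_0^{-1/2})\big\|_2^2+\frac1n\big\|\log(\boldsymbol\tau_0^{-1}\odot\boldsymbol\tau_1)\big\|_2^2.\tag{7}
$$

*Proof.* A matrix of $\mathcal{SH}_p^{++}$ has a unique Hermitian logarithm, which is traceless. Hence $\gamma_{\theta_0,\xi}(1)=\theta_1$ has exactly one solution $\xi\in T_{\theta_0}\mathcal M$:
$$
\xi=\operatorname{Log}_{\theta_0}\theta_1:=\Big(\boldsymbol\Sigma_0^{1/2}\log\big(\boldsymbol\Sigma_0^{-1/2}\boldsymbol\Sigma_1\boldsymbol\Sigma_0^{-1/2}\big)\boldsymbol\Sigma_0^{1/2},\ \boldsymbol\tau_0\odot\log(\boldsymbol\tau_0^{-1}\odot\boldsymbol\tau_1)\Big).
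$$
For this $\xi$, the curve $\gamma_{\theta_0,\xi}$ is (6), and its squared length $\|\xi\|_{\theta_0}^2$ is the right-hand side of (7).

Let $\omega(t)=(\boldsymbol\Sigma(t),\boldsymbol\tau(t))$, $t\in[0,1]$, be any piecewise $C^1$ path. Put $u(t)=\operatorname{Log}_{\theta_0}\omega(t)$ and $\mathbf P(t)=\boldsymbol\Sigma_0^{-1/2}\boldsymbol\Sigma(t)\boldsymbol\Sigma_0^{-1/2}$. The path $u$ is piecewise $C^1$, because the logarithm is locally a convergent power series. Apply Lemma 3.2 to $\mathbf P(t+h)$ and $\mathbf P(t)$, divide by $|h|$ and let $h\to0$:
$$
\Big\|\frac{d}{dt}\log\mathbf P\Big\|_2^2\le\|\mathbf P^{-1/2}\dot{\mathbf P}\mathbf P^{-1/2}\|_2^2=\operatorname{tr}\big((\boldsymbol\Sigma^{-1}\dot{\boldsymbol\Sigma})^2\big).
$$
Dividing by $p$ and adding $\frac1n\sum_i(\dot\tau_i/\tau_i)^2$ to both sides gives
$$
\|\dot u(t)\|_{\theta_0}\le\|\dot\omega(t)\|_{\omega(t)}.\tag{8}
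$$

If $\omega$ joins $\theta_0$ to $\theta_1$, then $u$ joins $0$ to $\xi$ in the Euclidean space $T_{\theta_0}\mathcal M$. By (8), $\omega$ has length at least $\|\xi\|_{\theta_0}$. This proves (7) and shows that (6) is a shortest path. If $\omega$ is also shortest and has constant speed, then $\|\dot u\|_{\theta_0}\le\|\xi\|_{\theta_0}$, so
$$
\int_0^1\|\dot u-\xi\|_{\theta_0}^2\,dt=\int_0^1\|\dot u\|_{\theta_0}^2\,dt-\|\xi\|_{\theta_0}^2\le0 .
$$
Thus $u(t)=t\xi$, that is, $\omega=\gamma_{\theta_0,\xi}$.

The constant-speed shortest paths are therefore exactly the segments of the curves (3). In particular, these curves are geodesics. Conversely, a geodesic agrees near each time with such a curve. It is thus real analytic, and so agrees with one such curve throughout. Both uniqueness claims follow. ∎

This completes the proof of the main result of [1].

## 4. Application to recursive change detection

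The recursive estimator of [1] follows the curves (3) in the direction of the gradient of $L$, and its error is compared with an intrinsic Cramér–Rao bound (ICRB). Both objects can be recovered from Section 3, which does not depend on them.

**Proposition 4.1 (Gradient).** *With $q_i=\mathbf x_i^H\boldsymbol\Sigma^{-1}\mathbf x_i$,*
$$
\operatorname{grad}L(\theta)=\Big(\sum_i\frac{p\,\mathbf x_i\mathbf x_i^H-q_i\boldsymbol\Sigma}{\tau_i},\ n(\mathbf q-p\boldsymbol\tau)\Big).
$$

*Proof.* This vector is tangent, since $\operatorname{tr}\big(\boldsymbol\Sigma^{-1}(p\,\mathbf x_i\mathbf x_i^H-q_i\boldsymbol\Sigma)\big)=0$. Its inner product with $\xi\in T_\theta\mathcal M$ is
$$
\sum_i\frac{\mathbf x_i^H\boldsymbol\Sigma^{-1}\xi_\Sigma\boldsymbol\Sigma^{-1}\mathbf x_i}{\tau_i}+\sum_ib_i\Big(\frac{q_i}{\tau_i}-p\Big)=\sum_{i,j}a_jy_{ij}+\sum_{i,j}b_i(y_{ij}-1).
$$
As $\sum_ja_j=0$, this is the derivative (5). ∎

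The ICRB is printed in [1] with the sign $\le$, evidently a misprint for $\ge$. Bounds of this kind are known under regularity assumptions [3, 11]. Combining (8) with the two-point method of Chapman and Robbins [12] gives a direct proof, with no curvature term to neglect.

**Proposition 4.2 (ICRB).** *Let $\hat\theta$ be computed from $T$ independent datasets with the same parameter. If $\mathbb E_\theta[\operatorname{Log}_\theta\hat\theta]=0$ for every $\theta\in\mathcal M$, then*
$$
\mathbb E_\theta\big[\delta^2(\theta,\hat\theta)\big]\ge\frac{p^2-1+n}{Tpn}.
$$

*Proof.* We may assume that the left-hand side is finite. Fix a unit vector $\xi\in T_\theta\mathcal M$. For $h\ge0$, let $\theta_h=\gamma_{\theta,\xi}(h)$, $\xi_h=\dot\gamma_{\theta,\xi}(h)$ and $g_h=\langle\xi_h,\operatorname{Log}_{\theta_h}\hat\theta\rangle_{\theta_h}$. By (8), neither $\operatorname{Log}_\theta$ nor $\operatorname{Log}_{\theta_h}$ increases distances. Since $\operatorname{Log}_\theta\theta_h=h\xi$ and $\operatorname{Log}_{\theta_h}\theta=-h\xi_h$,
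$$
\delta^2(\theta_h,\hat\theta)\ge\delta^2(\theta,\hat\theta)-2hg_0+h^2,\qquad
\delta^2(\theta,\hat\theta)\ge\delta^2(\theta_h,\hat\theta)+2hg_h+h^2 .
$$
Adding these gives $g_0\ge g_h+h$ for $h>0$.

By (5), the likelihood ratio $R_h$ of $\theta_h$ to $\theta$ is, under $\theta$, a product of $Tpn$ independent factors $m^{-1}e^{(1-1/m)y}$. Here $y$ is standard exponential and $m=e^{hc_{ij}}$. For $m<2$, such a factor has mean one and second moment $(1-(m-1)^2)^{-1}$. As $\sum_{i,j}c_{ij}^2=pn$, it follows that $\mathbb E_\theta[(R_h-1)^2]=Tpn\,h^2+o(h^2)$.

Unbiasedness at $\theta_h$ and at $\theta$, followed by the Cauchy–Schwarz inequality, yields
$$
h\le\mathbb E_{\theta_h}[g_0]=\mathbb E_\theta[g_0(R_h-1)]\le\mathbb E_\theta[g_0^2]^{1/2}\big(Tpn\,h^2+o(h^2)\big)^{1/2}.
$$
Letting $h\to0$ gives $\mathbb E_\theta[g_0^2]\ge1/(Tpn)$. Sum over an orthonormal basis of $T_\theta\mathcal M$, which has dimension $p^2-1+n$. ∎

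## 5. Conclusion

The Fisher geometry of the CG model has been derived for all $p$ and $n$ from the spectral theorem and one-variable calculus. The metric is the variance of a weighted sum of independent exponential variables. The geodesics, their uniqueness and the distance follow from an entrywise comparison of two matrices.
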